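\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Subspace minimization conjugate gradient methods with Barzilai--Borwein estimates and unit steps can diverge on three-dimensional quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subspace minimization conjugate gradient (SMCG) method needs an estimate $\rho_k$ of the curvature along the current gradient. The Barzilai--Borwein estimate of Dai and Kou, with multiplier $3/2$, gives the method BBCG3, which is reported to be efficient even without a line search. We show that, unlike the Barzilai--Borwein gradient method, it can diverge on a strictly convex quadratic. For every $R<3$ there are such a quadratic in three variables and a starting point for which BBCG3, with an exact first step and unit steps afterwards, has errors that grow at least like $R^k$. Divergence also occurs for every other constant multiplier $\omega>1$, and for the estimates given by memoryless BFGS matrices with the same scaling, which satisfy the secant equation. More generally, the multiplier may be any continuous function of the squared cosines between the gradient, the last step and the last gradient difference, provided that the model is convex and one inequality between two of its values holds. All these methods terminate in two variables, so dimension three is the exact threshold. Our examples are very ill-conditioned and their starting points are specially chosen. For a constant multiplier, a sign test restores convergence on strictly convex quadratics of every dimension.
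\end{abstract}

\section{Introduction}

Let $f$ be a smooth function to be minimized over $\R^n$, and write $g_k=\nabla f(x_k)$, $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. Conjugate gradient methods need little storage, but their good properties rest on accurate line searches. Yuan and Stoer \cite{YS} proposed to take both coefficients of the direction $d_k=ug_k+vs_{k-1}$ from a quadratic model:
\begin{equation}\label{model}
\min_{u,v\in\R}\ \begin{pmatrix}\|g_k\|^2\\ g_k^Ts_{k-1}\end{pmatrix}^{T}\begin{pmatrix}u\\ v\end{pmatrix}
+\frac12\begin{pmatrix}u\\ v\end{pmatrix}^{T}
\begin{pmatrix}\rho_k&g_k^Ty_{k-1}\\ g_k^Ty_{k-1}&s_{k-1}^Ty_{k-1}\end{pmatrix}\begin{pmatrix}u\\ v\end{pmatrix}.
\end{equation}
This defines the subspace minimization conjugate gradient (SMCG) methods. The number $\rho_k$ stands for $g_k^TB_kg_k$, where $B_k$ approximates the Hessian. It is the only entry that the secant equation $B_ks_{k-1}=y_{k-1}$ leaves open.

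Dai and Kou \cite{DK} borrowed an estimate from the Barzilai--Borwein (BB) gradient method \cite{BB}:
\begin{equation}\label{bbcg}
\rho_k=\omega\,\frac{\|y_{k-1}\|^2}{s_{k-1}^Ty_{k-1}}\,\|g_k\|^2 .
\end{equation}
The choice $\omega=3/2$ is called BBCG3. They proved finite termination on two-dimensional quadratics, and found BBCG3 especially efficient when no line search is used. Liu and Liu \cite{LL} built a solver for general functions on it. The convergence theorems for SMCG methods and their relatives in \cite{Lap,LL,LNLS} all use a line search.

The BB gradient method needs none. Raydan \cite{Ray} proved that it converges on every strictly convex quadratic. Dai and Liao \cite{DL} obtained an R-linear rate and deduced local convergence for general functions, and Yang and Yuan \cite{YY} recently found the sharp worst-case rate. These theorems are the reason to trust the BB step itself. As far as we know, it has been open whether BBCG3 has such a theory when $n\ge3$.

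Liu, Ni, Liu and Sun \cite{LNLS} identify the poor understanding of $\rho_k$ as an obstacle for the whole subject. They point out that the matrix behind \eqref{bbcg} violates the secant equation used elsewhere in \eqref{model}. They ask whether it should satisfy that equation, and note that the success of BBCG3 is unexplained. They then avoid $\rho_k$ by a projection technique. Their discussion leads to a basic question. \emph{Does BBCG3 converge without a line search on every strictly convex quadratic, and if it does not, can another multiplier or a secant-consistent matrix repair it?}

We show that it does not, and that neither repair works within a large class of estimates. We let $\omega$ in \eqref{bbcg} be a continuous function of the squared cosines between $g_k$, $s_{k-1}$ and $y_{k-1}$, subject to convexity of the model and one further inequality (Assumption \ref{ass}). This class contains every constant $\omega>1$ and the memoryless BFGS estimates with BB scaling. The first step is an exact steepest descent step, and all later steps are unit steps. Each such method terminates on strictly convex quadratics when $n\le2$. We prove that each of them diverges geometrically on some strictly convex quadratic when $n=3$ (Theorem \ref{main}). For BBCG3, the average growth of the error per iteration can exceed any given number below $3$.

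Raydan's proof starts from the fact that the error along the lowest eigenvector shrinks at every step. In our example the term $vs_{k-1}$ occasionally multiplies this component by a large factor, as part of an overshoot that the next step would normally undo. A second overshoot, along the highest eigenvector, prevents this. The main work is to show that the highest component can then disappear again and that the pattern can repeat forever for one fixed matrix.

The counterexamples of Powell \cite{Pow} and Diao \cite{Diao} for line search methods, and of Goujaud, Taylor and Dieuleveut \cite{GTD} for the heavy-ball method, construct a nonquadratic function around a prescribed orbit. A quadratic leaves no such freedom. We instead find the orbit in a singular limit and continue it by a shooting argument of the kind used in the method of covering relations \cite{ZG}.

Section 2 defines the methods and derives their limiting forms. Section 3 proves the divergence theorem and gives a safeguard. Section 4 discusses the scope of the results.

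\section{The SMCG method without line search and its limiting forms}

\subsection{The iteration and its basic properties}

After a translation, a strictly convex quadratic is $f(x)=\frac12x^TAx$ up to a constant, with $A$ symmetric positive definite. Let
\[
\theta_1=\cos^2\angle(g_k,s_{k-1}),\qquad \theta_2=\cos^2\angle(s_{k-1},y_{k-1}),\qquad \theta_3=\cos^2\angle(g_k,y_{k-1}).
\]
We consider the estimates
\begin{equation}\label{rho}
\rho_k=\Omega(\theta_1,\theta_2,\theta_3)\,\frac{\|y_{k-1}\|^2}{s_{k-1}^Ty_{k-1}}\,\|g_k\|^2 .
\end{equation}
The point $x_1$ minimizes $f$ along $-g_0$. For $k\ge1$ the method takes the solution of \eqref{model} as its step:
\begin{equation}\label{iter}
\begin{gathered}
x_{k+1}=x_k+v_ks_{k-1}-t_kg_k,\\
t_k=\frac{\|g_k\|^2\,s_{k-1}^Ty_{k-1}-g_k^Ty_{k-1}\,g_k^Ts_{k-1}}{\rho_k\,s_{k-1}^Ty_{k-1}-(g_k^Ty_{k-1})^2},\qquad
v_k=\frac{t_k\,g_k^Ty_{k-1}-g_k^Ts_{k-1}}{s_{k-1}^Ty_{k-1}}.
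\end{gathered}
\end{equation}

\begin{assumption}\label{ass}
(i) The function $\Omega$ is continuous on $[0,1]^3$. (ii) $\Omega(\theta_1,\theta_2,\theta_3)>\theta_3$ whenever $\theta_1<1$. (iii) The numbers $\omega_0=\Omega(0,0,0)$ and $\omega_1=\Omega(0,0,1)$ satisfy $\omega_0\ge\omega_1-1$.
\end{assumption}

Condition (ii) makes the model strictly convex when $g_k$ and $s_{k-1}$ are independent. It gives $\omega_0>0$ and $\omega_1>1$. Throughout we put
\[
\gamma=\frac1{\omega_1-1}.
\]

\begin{rem}
A constant $\Omega=\omega>1$ satisfies Assumption \ref{ass}, and BBCG3 has $\gamma=2$. For any $\omega>0$, the memoryless BFGS matrix
\[
B_k=\omega\,\frac{\|y_{k-1}\|^2}{s_{k-1}^Ty_{k-1}}\Big(I-\frac{s_{k-1}s_{k-1}^T}{\|s_{k-1}\|^2}\Big)+\frac{y_{k-1}y_{k-1}^T}{s_{k-1}^Ty_{k-1}}
\]
satisfies the secant equation. The estimate $\rho_k=g_k^TB_kg_k$ has $\Omega=\omega(1-\theta_1)+\theta_3$ and is also covered.
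\end{rem}

We work with the \emph{state} $(e,s)=(A^{1/2}x_k,A^{1/2}s_{k-1})$, so that $f(x_k)=\frac12|e|^2$. Subscripts on $e$, $s$ and the vectors derived from them denote coordinates, and a plus sign denotes the next state. Put
\[
c=\frac{e\cdot s}{|s|^2},\qquad z=e-cs,\qquad \beta=\frac{s\cdot Ae}{|s|^2},\qquad w=Ae-\beta s .
\]
Both $z$ and $w$ are orthogonal to $s$, and $z\cdot w=z\cdot Ae$. Formula \eqref{iter} becomes
\begin{equation}\label{step}
t=\frac{|s|^2\,(z\cdot Ae)}{(\Omega-\theta_3)(s\cdot As)(e\cdot Ae)},\qquad v=t\beta-c,\qquad e^+=e+vs-tAe=z-tw,
\end{equation}
with $s^+=-(cs+tw)$ and
\begin{equation}\label{angles}
\theta_1=\frac{(e\cdot s)^2}{(e\cdot Ae)(s\cdot A^{-1}s)},\qquad
\theta_2=\frac{|s|^4}{(s\cdot As)(s\cdot A^{-1}s)},\qquad
\theta_3=\frac{(s\cdot Ae)^2}{(s\cdot As)(e\cdot Ae)} .
\end{equation}
The point $e^+$ is unchanged if $s$ is multiplied by a nonzero number, so we may normalize $s$ freely. In particular, when $c\ne0$ we may take
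\begin{equation}\label{inner}
s^+=s+\frac tc\,w,\qquad\text{and then}\qquad e^+\cdot s^+=\frac tc\,\big(z\cdot w-t|w|^2\big).
\end{equation}
The iteration commutes with multiplication of $e$ by a nonzero number. If $A$ is diagonal, it also commutes with reflections of the coordinate axes.

The next result is due to Dai and Kou \cite{DK}. We include its short proof.

\begin{theorem}\label{two}
If Assumption \ref{ass} holds and $n\le2$, then $g_k=0$ for some $k\le3$.
\end{theorem}

\begin{proof}
The case $n=1$ is clear. Let $n=2$ and $g_1\ne0$. After the first step $e\perp s$, and $e$ is not an eigenvector of $A$, since otherwise the first direction would be one and the first step would reach $0$. Now $c=0$, $t>0$ and $w$ is parallel to $e$. In the next state $e$ is therefore a multiple of $s$. If it is not zero, then $z=0$, $t=0$ and $e^+=0$.
\end{proof}

\subsection{A planar map}

When one eigenvalue dominates the quadratic forms in \eqref{step}, the iteration reduces to the following map. Let $P,\sigma\in\R^2$ with $\sigma_2\ne0$. Let $c=P\cdot\sigma/|\sigma|^2$, and let $Z=P-c\sigma$ be the \emph{foot} of the line $P+\R\sigma$, that is, its point nearest the origin. The \emph{planar map} is
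\begin{equation}\label{planar}
P^+=\Big(1-\gamma\frac{\sigma_1^2}{\sigma_2^2}\Big)Z=P+\Big(\gamma\frac{Z_2}{\sigma_2}-c\Big)\sigma-\gamma\frac{|\sigma|^2Z_2}{\sigma_2^2}\,(0,1),\qquad \sigma^+=P^+-P .
\end{equation}
The two expressions agree because $Z\perp\sigma$. We call $(P,\sigma)$ \emph{admissible} if $P_2$, $\sigma_1$, $\sigma_2$ and $Z_2$ are all nonzero.

We first need orbits whose direction turns from almost vertical to almost horizontal. For $\chi>0$, let $(P^k,\sigma^k)$ be the orbit with $P^1=(1,0)$ and $\sigma^1=(-\chi,1)$. Write $-\varphi_k(\chi)$ for the slope of $\sigma^k$.

\begin{lemma}\label{rise}
For every $N\ge3$ there is a number $0<\chi_N^*\le\gamma^{-1/2}(1+\gamma)^{2-N}$ with the following properties.
\begin{enumerate}
\item[(a)] For $0<\chi<\chi_N^*$ the states with $2\le k\le N$ are admissible and $|P^k|\le1$. The point $P^N$ is not parallel to the foot $Z^N$ of the $N$th state.
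\item[(b)] The function $\varphi_N$ is positive and continuous on $(0,\chi_N^*)$. It tends to $\infty$ at the left end and to $0$ at the right end.
\item[(c)] There is $\bar z>0$, depending only on $\gamma$, such that $\bar z\le Z^N_2\le1$ whenever $N$ is large, $0<\chi<\chi_N^*$ and $\varphi_N(\chi)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\chi_0=0$, $\chi_1=\chi$ and $\xi_1=1$. Suppose that $P^k=\xi_k(1,\chi_{k-1})$ with $\xi_k>0$, and that $\sigma^k$ is parallel to $(-\chi_k,1)$ with $\chi_k>\chi_{k-1}$. Then
\begin{equation}\label{foot}
Z^k=\xi_k\frac{1+\chi_k\chi_{k-1}}{1+\chi_k^2}\,(1,\chi_k),\qquad P^{k+1}=(1-\gamma\chi_k^2)Z^k=\xi_{k+1}(1,\chi_k).
\end{equation}
The step $\sigma^{k+1}$ is a positive multiple of $(-\chi_k-\lambda_k,\ 1-\lambda_k\chi_k)$, where
\[
\lambda_k=\gamma\chi_k^2\,\frac{1+\chi_k\chi_{k-1}}{\chi_k-\chi_{k-1}}\ge\gamma\chi_k .
\]
Suppose that $\varphi_{k+1}>0$. Then $\gamma\chi_k^2\le\lambda_k\chi_k<1$, so $\xi_{k+1}>0$ and $|P^{k+1}|\le|P^k|$. Moreover $P_2^{k+1}>P_2^k$, and
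\begin{equation}\label{geom}
\chi_{k+1}=\frac1{\varphi_{k+1}}=\frac{\chi_k+\lambda_k}{1-\lambda_k\chi_k}\ge(1+\gamma)\chi_k .
\end{equation}
Thus the description persists as long as the $\varphi_k$ are positive. By \eqref{geom}, $\lambda_k\le(1+\gamma)\chi_k(1+\chi_k^2)$. Hence there are $\varepsilon_0\in(0,1)$ and $C$, depending only on $\gamma$, such that $\chi_k\le\varepsilon_0$ implies $0<\chi_{k+1}\le C\chi_k$.

It follows that $\varphi_1,\dots,\varphi_N$ are positive for small $\chi$, and that $\varphi_N\to\infty$ as $\chi\to0$. Let $(0,\chi_N^*)$ be the largest such interval of positivity. On it,
\[
(1+\gamma)^{N-2}\chi\le\chi_{N-1}<\gamma^{-1/2},
\]
which bounds $\chi_N^*$. The same inequality and \eqref{geom} show that $\varphi_1,\dots,\varphi_{N-1}$ are still positive at $\chi_N^*$. By maximality $\varphi_N(\chi_N^*)=0$. This proves (b), and (a) follows from \eqref{foot}.

For (c), take $N$ with $\chi_N^*\le\varepsilon_0$. Since $\chi_N\ge1$, there is a first index $j\in[2,N]$ with $\chi_j>\varepsilon_0$. Then $\chi_{j-1}\ge\varepsilon_0/C$. By \eqref{foot} and \eqref{geom},
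\[
\xi_j\ge1-(1+\gamma)\sum_{k<j}\chi_k^2\ge\frac12
\]
if $\varepsilon_0$ was chosen small enough. Therefore $1\ge Z_2^N\ge P_2^N\ge P_2^j\ge\varepsilon_0/(2C)$.
\end{proof}

We also need orbits that make an exactly vertical step. Let $T>1$ be the positive root of
\[
T^6=(1+\gamma)T^4+\gamma .
\]

\begin{lemma}\label{vertical}
Consider the planar orbit whose first step goes from $(1,0)$ to $(1-\vartheta,U)$.
\begin{enumerate}
\item[(a)] Let $0<\vartheta<1$ and $m=\sqrt{(1+\gamma)/\vartheta-1}$. The first coordinate of the second step has a simple zero at $U=\vartheta m$. That step then goes from $(1-\vartheta,\vartheta m)$ to $(1-\vartheta)(1,1/m)$.
\item[(b)] Let $\vartheta=1$. The first coordinate of the third step has a simple zero at $U=T$. That step then goes from $\bar\xi(1,T^{-1})$ to $\bar\xi(1,T^{-3})$, where $\bar\xi=(T^2-\gamma)/(T^2+1)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
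The first step has slope $-m$ with $m=U/\vartheta$. By \eqref{planar}, the second step ends at $\xi(1,1/m)$, where $\xi=1-(1+\gamma)/(1+m^2)$. This gives (a).

Let $\vartheta=1$ and $U>\sqrt\gamma$. The second step has slope $-S$, where
\[
S=\frac{U^4+\gamma}{U(U^2-\gamma)},\qquad \frac{S-U}{1+US}=\frac\gamma{U^3}.
\]
The third step ends at a multiple of $(1,1/S)$, and its first coordinate is
\[
\xi\,\frac{S(S-U)-\gamma(1+US)}{S(1+S^2)}=\frac{\gamma\xi(1+US)}{S(1+S^2)}\Big(\frac S{U^3}-1\Big).
\]
The function $S/U^3=(1+\gamma U^{-4})/(U^2-\gamma)$ has a negative derivative and equals $1$ at $U=T$.
\end{proof}

\subsection{The iteration for three widely separated eigenvalues}

From now until the end of the proof of Theorem \ref{main}, Assumption \ref{ass} holds and
\begin{equation}\label{A}
A=\operatorname{diag}(\delta^5,\,1,\,\delta^{-1}),\qquad \delta\to0^+ .
\end{equation}
We describe states by four \emph{charts}. Each has a vector parameter $\zeta$ and a scalar parameter $\eta$, and $P,\sigma,a,b$ lie in $\R^2$.
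\[
\begin{array}{llll}
\mathsf H:& e=(P,\delta\eta),& s=(\sigma,\delta(\eta-\nu)),& \zeta=(P,\sigma,\nu);\\[2pt]
\mathsf V:& e=(q,1,u),& s=(\delta a,1),\quad a=\eta\,(l,1)+b,& \zeta=(q,u,l,b);\\[2pt]
\mathsf W:& e=(q,e_2,\delta^3\eta),& s=(\delta\alpha,1,\delta\kappa),\quad e\cdot s=\delta^2D,& \zeta=(q,\alpha,\kappa,D);\\[2pt]
\mathsf X:& e=(q,\delta p,\delta^3(\nu+\eta)),& s=(\sigma,\delta\eta),& \zeta=(q,p,\nu,\sigma).
\end{array}
\]
In chart $\mathsf W$, the coordinate $e_2$ is determined by the equation for $e\cdot s$.

A \emph{stage} is a fixed number of iterations, possibly followed by division of $e$ by a scalar and a reflection. It takes a state $(\zeta,\eta)$ of one chart to a state $(\zeta^+,\eta^+)$ of a chart, where
\begin{equation}\label{stage}
\zeta^+=G_\delta(\zeta,\eta),\qquad \delta^d\eta^+=H_\delta(\zeta,\eta),\qquad d\in\{1,2\}.
\end{equation}
The stage is \emph{regular} at $(\bar\zeta,\bar\eta)$ if the following hold on a neighbourhood of this point that does not depend on $\delta$.
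\begin{itemize}
\item For small $\delta$ the iterations are defined, and $G_\delta$ and $H_\delta$ are continuous.
\item As $\delta\to0$, the functions $G_\delta$ and $H_\delta$ converge uniformly to $C^1$ functions $G_0$ and $H_0$. The iterates $e$ and the divisor converge uniformly to nonzero continuous limits.
\item $\bar\eta$ is a simple zero of $H_0(\bar\zeta,\cdot)$.
\end{itemize}
In that case $H_0(\zeta,\cdot)$ has a simple zero $\eta^*(\zeta)$ near $\bar\eta$ for all $\zeta$ near $\bar\zeta$. We call $\zeta\mapsto G_0(\zeta,\eta^*(\zeta))$ the \emph{reduced map}. The parameter $\eta$ is the one that must be tuned in order to keep $\eta^+$ bounded.

In every state used below, $|e|$ and $|s|$ are of order one, while $|s_1|/\delta$, $(e\cdot Ae)/\delta^2$ and $s\cdot As$ are bounded away from zero. Since $s\cdot A^{-1}s\ge s_1^2/\delta^5$, formula \eqref{angles} gives $\theta_1,\theta_2=O(\delta)$. So the iterations are defined, and
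\begin{equation}\label{limits}
\frac1{\Omega-\theta_3}\to\gamma\quad\text{if }\theta_3\to1,\qquad\qquad \frac1{\Omega-\theta_3}\to\frac1{\omega_0}\quad\text{if }\theta_3\to0 .
\end{equation}
We write $X\simeq\delta^jY$ for $X=\delta^j(Y+o(1))$, locally uniformly in the parameters. For vectors this is meant coordinate by coordinate.

Two limits of \eqref{step} will be used repeatedly.

\emph{The second eigenvalue dominates.} Take a state in chart $\mathsf H$ with $(P,\sigma)$ admissible. The forms $e\cdot Ae$, $s\cdot As$, $s\cdot Ae$ and $z\cdot Ae$ tend to $P_2^2$, $\sigma_2^2$, $\sigma_2P_2$ and $Z_2P_2$. Hence $\theta_3\to1$, and comparison with \eqref{planar} gives
\begin{equation}\label{mid}
t\to t_*=\frac{\gamma|\sigma|^2Z_2}{\sigma_2^2P_2}\ne0,\qquad e^+\to(P^+,\,-t_*\eta).
\end{equation}
So one iteration is a stage $\mathsf H\to\mathsf H$ with $d=1$, $H_0=-t_*\eta$ and $\nu^+=\eta$. It is regular at $\eta=0$, and its reduced map is $(P,\sigma,\nu)\mapsto(P^+,\sigma^+,0)$.

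\emph{The third eigenvalue dominates.} Suppose that $e$ and $s$ have limits in which $e_3$, $s_3$ and $s_1$ are nonzero. Again $\theta_3\to1$, and
\begin{equation}\label{high}
\frac t\delta\to\frac{\gamma|s|^2z_3}{s_3^2e_3},\qquad e^+\to e+\Big(\gamma\frac{z_3}{s_3}-c\Big)s-\gamma\frac{|s|^2z_3}{s_3^2}\,(0,0,1).
\end{equation}
This is the planar map in the affine plane through $e$ spanned by $s$ and $(0,0,1)$. The origin of that plane is its point nearest to $0$, and $(0,0,1)$ is its vertical direction.

Now let $(P,\sigma)$ be admissible, with $\sigma^+$ a nonzero multiple of $(l,1)$ and $l\ne0$. Let $O$ be the foot of the line through $P$ and $P^+$, and assume $O\ne P$. Define $\vartheta$ by $P^+-O=(1-\vartheta)(P-O)$. In the vertical plane over this line, take $|P-O|$ as the unit of length. By \eqref{mid} and \eqref{high}, for $\eta\ne0$ the limiting orbit is the one in Lemma \ref{vertical}, and $U$ is a nonzero multiple of $\eta$.

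\begin{lemma}\label{entry}
In this situation, suppose that the first coordinate of the second or the third step of the planar orbit has a simple zero at $U=\bar U$. At $\bar U$, suppose that the earlier steps are not vertical, and that the steps up to the vertical one and their end points have nonzero second coordinates. In $\R^3$, let the vertical step go from $Y(q,1,u_-)$ to $Y(q,1,u)$, with $Y\ne0$. Then the iterations up to this step, followed by division of $e$ by $e_2$, form a regular stage $\mathsf H\to\mathsf V$. Its reduced output is $(q,u,l,b)$ with $b=(0,1/u_-)$.
\end{lemma}

\begin{proof}
Normalize the direction before the last iteration as $s=(l_\delta,1,s_3)$, so that $l_\delta\to l$. The last step is $s^+=vs-tAe$. Dividing it by $s_3^+$ puts it in chart $\mathsf V$, with
\[
l^+=l_\delta,\qquad b^+=-\frac{t}{\delta s_3^+}\,(\delta^5e_1,e_2),\qquad \delta\eta^+=\frac v{s_3^+}.
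\]
By \eqref{mid} and \eqref{high} these quantities have smooth limits. The limit of $v$ is a nonzero multiple of the first coordinate of the planar step, so it has a simple zero. At that zero, $s_3^+=-(t/\delta)e_3$ in the limit, and therefore $b^+=(0,e_2/e_3)=(0,1/u_-)$.
\end{proof}

Replacing $\bar U$ by $-\bar U$ reverses the signs of $u$ and $u_-$, so we may take $u>0$.

The next lemma shows how the third coordinate can be made small again. With $(P^k,\sigma^k)$ as in Lemma \ref{rise}, define a curve in chart $\mathsf H$ by
\[
\Gamma(\chi)=(P^3(\chi),\sigma^3(\chi),0),\qquad 0<\chi<\chi_3^* .
\]

\begin{lemma}\label{exit}
In chart $\mathsf V$, let $q\ne0$ and $u>0$, and define the functions of $\eta$
\begin{equation}\label{F}
h=qa_1+a_2,\qquad E=\frac{\omega_0\gamma(1-uh)^2}{u^3},\qquad F=E(\gamma h^2-1)-qa_1 .
\end{equation}
Suppose that $F$ has a simple zero at which $ha_1E\ne0$, the number $\chi'=|a_1|/E$ is less than $\chi_3^*$, and
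\begin{equation}\label{nonres}
\gamma^2hE(1+\chi'^2)+1+\gamma\ne0 .
\end{equation}
Then the next six iterations form three regular stages $\mathsf V\to\mathsf W\to\mathsf X\to\mathsf H$. Their reduced maps lead to $\Gamma(\chi')$, and the product of their divisors tends to $q$. On a neighbourhood of its input, the last reduced map is $\zeta\mapsto\Gamma(|\sigma_1/\sigma_2|)$.
\end{lemma}

\begin{proof}
We use $z\perp s$ and $w\perp s$ to find the small coordinates of $z$ and $w$.

(i) \emph{The stage $\mathsf V\to\mathsf W$.} In the first iteration $c\to u$, $\beta=u/\delta+O(\delta)$ and $\theta_3\to1$. Thus
\[
z\simeq(q,1,-\delta h),\qquad w=(-ua_1,1-ua_2,0)+O(\delta),\qquad z\cdot w\to1-uh,
\]
and $t\simeq\delta^2\gamma(1-uh)/u^2$. By \eqref{inner}, the new state satisfies
\[
e\simeq(q,1,-\delta h),\qquad s\simeq(\delta a_1,\delta a_2,1),\qquad e\cdot s\simeq\delta^2E/\omega_0 .
\]

In the second iteration, $e\cdot Ae$ and $z\cdot Ae$ tend to $1$, while $\beta\to-h$ and $s\cdot As\simeq\delta^{-1}$. Hence $\theta_3\to0$ and $t\simeq\delta/\omega_0$. Also $w\simeq(\delta ha_1,1,-\delta a_2)$ and $c/t\simeq\delta E$. The new direction is $w+(c/t)s$, so the new state satisfies
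\[
e\simeq(q,1,-\delta h),\qquad s\simeq(\delta\alpha,1,\delta(E-a_2)),\qquad\text{where }\alpha=ha_1 .
\]

In the third iteration $c$, $\beta$, $e\cdot Ae$, $s\cdot As$ and $\theta_3$ all tend to $1$. We find
\[
z\simeq\big(q,-\delta q\alpha,-\delta(E+qa_1)\big),\qquad w=\big(O(\delta),O(\delta),-h+o(1)\big).
\]
Consequently $z\cdot Ae\simeq\delta\,(-q\alpha+h(E+qa_1))=\delta hE$ and $t\simeq\delta\gamma hE$. By \eqref{inner}, the new state satisfies
\[
e\simeq(q,-\delta q\alpha,\delta F),\qquad s\simeq(\delta\alpha,1,-\delta(h+F)),\qquad e\cdot s\simeq\delta^2\gamma h^2E^2(1-\gamma h^2).
\]
This is a stage into chart $\mathsf W$ with $d=2$ and $H_0=F$, so it is regular. At the zero of $F$ we have $E(1-\gamma h^2)=-qa_1$. The reduced output therefore has
\begin{equation}\label{D}
\alpha=ha_1\ne0,\qquad \kappa=-h,\qquad D=-\gamma q\alpha hE\ne0 .
\end{equation}

(ii) \emph{The stage $\mathsf W\to\mathsf X$.} In chart $\mathsf W$ we have $e_2\simeq\delta p$ with $p=-q\alpha\ne0$. Then $c\simeq\delta^2D$ and $\beta\simeq\delta p$. Both $e\cdot Ae$ and $z\cdot Ae$ are $\simeq\delta^2p^2$, and $s\cdot As\to1$. So $\theta_3\to1$ and $t\to\gamma$. Moreover $w\simeq\delta^2(q\alpha^2,0,\eta-\kappa p)$, and hence
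\[
e^+-e\simeq-\delta^2\big(\gamma q\alpha^2,\ D,\ \gamma(\eta-\kappa p)\big).
\]
Take $s^+=(e^+-e)/\delta^2$ and $\nu^+=\eta$. This one iteration is a stage into chart $\mathsf X$ with $d=1$ and $H_0=-\gamma(\eta-\kappa p)$, so it is regular. By \eqref{D}, its reduced output has
\begin{equation}\label{sigma}
\sigma=\gamma ph\,(a_1,-E),\qquad |\sigma_1/\sigma_2|=\chi' .
\end{equation}

(iii) \emph{The stage $\mathsf X\to\mathsf H$.} In chart $\mathsf X$ we have $c\to c_*=q\sigma_1/|\sigma|^2$ and $z_2\to-c_*\sigma_2$. The four quadratic forms are
\[
e\cdot Ae\simeq\delta^2p^2,\qquad s\cdot As\to\sigma_2^2,\qquad s\cdot Ae\simeq\delta p\sigma_2,\qquad z\cdot Ae\simeq-\delta pc_*\sigma_2 .
\]
Hence $\theta_3\to1$, $\delta t\to-\gamma q\sigma_1/(p\sigma_2)$ and $v\to-(1+\gamma)c_*$. In the limit, the first two coordinates of $e$ make the planar step \eqref{planar} from $((q,0),\sigma)$. The third coordinate becomes $\simeq\delta\tilde\eta$, where
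\[
\tilde\eta=q\sigma_1\Big(\frac{\gamma(\nu+\eta)}{p\sigma_2}-\frac{(1+\gamma)\eta}{|\sigma|^2}\Big).
\]
At the point \eqref{sigma}, the coefficient of $\eta$ is $-q\sigma_1/|\sigma|^2$ times the left side of \eqref{nonres}. It is therefore nonzero.

Make one more iteration. Then divide $e$ by $q$ and, if necessary, reflect the second axis, so that the planar orbit starts from $((1,0),(-|\sigma_1/\sigma_2|,1))$. By Lemma \ref{rise}(a), formula \eqref{mid} applies to this last iteration. So $H_0$ and the limit of $\nu^+$ are nonzero multiples of $\tilde\eta$. The stage is regular, and its reduced map is as stated.
\end{proof}

\section{Convergence analysis}

A \emph{round} is a chain of regular stages whose reduced orbit ends on the curve $\Gamma$. Its \emph{gain} is the modulus of the product of its divisors. We construct one round from $\Gamma$ back to $\Gamma$ with a large gain, and one that reaches $\Gamma$ from an exact steepest descent step.

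\begin{lemma}\label{round}
There are positive constants $K$, $c_0$ and $\bar\varphi$, independent of $N$, with the following property. Let $N$ be large, let $0<\chi<\chi_N^*$, and suppose that $\varphi=\varphi_N(\chi)\le\bar\varphi$. Then a round of $N+7$ iterations leads from $\Gamma(\chi)$ to $\Gamma(\Psi(\chi))$. Its reduced orbit depends continuously on $\chi$, its limiting gain is at least $c_0/\varphi$, and
\begin{equation}\label{Psi}
K\varphi/2\le\Psi(\chi)\le2K\varphi .
\end{equation}
\end{lemma}

\begin{proof}
All estimates in this proof concern the reduced orbit as $\varphi\to0$. They are uniform in $N$ and $\chi$ by Lemma \ref{rise}.

(i) \emph{The first overshoot.} The first $N-2$ stages are of type $\mathsf H\to\mathsf H$. They follow the planar orbit from $P^3$ to
\[
Q=P^{N+1}=(1-\gamma\varphi^{-2})\,Z_2^N\,(\varphi,1).
\]
So $|Q_1|$ is of exact order $\varphi^{-1}$ and $|Q_2|$ is of exact order $\varphi^{-2}$. The step $Q-P^N$ is parallel to $(\varphi+O(\varphi^2),1)$. The foot of its line has norm at most $1$, and it is nonzero because $P^N$ is not parallel to $Q$. Hence the state at $Q$ is admissible, and $Q^+=O(1)$.

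(ii) \emph{The second overshoot.} We apply Lemma \ref{entry} at $Q$. The foot of the line through $Q$ and $Q^+$ is bounded, $l=\varphi+O(\varphi^2)$, and $\vartheta\to1$. Lemma \ref{vertical}(b) and the implicit function theorem give a vertical third step. It occurs above the point $(\bar\xi+o(1))Q+O(1)$, where the $o(1)$ is a scalar. We obtain a regular stage of three iterations with
\[
q=\varphi+O(\varphi^2),\qquad u\to T^{-3},\qquad u_-\to T^{-1},\qquad |Yq|\ge c_0/\varphi .
\]

(iii) \emph{The return to $\Gamma$.} In \eqref{F} we now have $a_1=\eta l$ and $h=\eta(1+ql)+1/u_-$. As a polynomial in $h$, the function $F$ tends to $E_0(h)(\gamma h^2-1)$, where
\[
E_0(h)=\omega_0\gamma T^9(1-T^{-3}h)^2 .
\]
Put $h_0=\gamma^{-1/2}$, unless this number equals $T$ or $T^3$. In those two cases put $h_0=-\gamma^{-1/2}$. Then $E_0(h_0)>0$, so $F$ has a simple zero $h\to h_0$. At this zero $\eta\to h_0-T\ne0$, and therefore
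\[
\chi'=(K+o(1))\varphi,\qquad K=\frac{|h_0-T|}{E_0(h_0)}>0 .
\]

If $h_0>0$, condition \eqref{nonres} is obvious. If $h_0<0$, then $\gamma T^6\ge1$. We use $(1+x)^2\ge4x$, together with $\omega_0\gamma\ge1$ from Assumption \ref{ass}(iii), to get
\[
\gamma^2|h_0|E_0(h_0)\ge4\omega_0\gamma^2T^6\ge4\gamma T^6\ge4\max\{1,\gamma\}>1+\gamma .
\]
So \eqref{nonres} holds for small $\varphi$ in this case too. Lemma \ref{exit} completes the round with six more iterations. We have $\Psi(\chi)=\chi'$, and the limiting gain is $|Yq|$.
\end{proof}

\begin{lemma}\label{start}
For all large $q$, start the method at $e=(1,-\delta^5q,\delta^7\eta)$, and regard this formula as a chart with $\zeta=q$. Then the first nine iterations form a round that ends at $\Gamma(\Psi_0(q))$. Its reduced orbit depends continuously on $q$, and $\Psi_0(q)\to0$ as $q\to\infty$.
\end{lemma}

\begin{proof}
The first direction is $Ae=\delta^5(1,-q,\delta\eta)$, and the exact step removes the component of $e$ along it. The resulting state lies in chart $\mathsf H$. In the limit $\delta\to0$ it has
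\[
P=\frac{q\,(q,1)}{1+q^2},\qquad \sigma=\frac{(-1,q)}{1+q^2},
\]
and its scalar parameter is $-\eta/(1+q^2)$. The pair $(P,\sigma)$ is admissible, and $P^+=(1-\gamma/q^2)P$. Thus $O=0$, $l=q$ and $\vartheta=\gamma/q^2$.

By Lemmas \ref{vertical}(a) and \ref{entry}, the first three iterations form a regular stage into chart $\mathsf V$. Its reduced output has the same value of $q$. As $q\to\infty$,
\[
u=\frac{\sqrt{1+q^2}}m\to\sqrt{\frac\gamma{1+\gamma}},\qquad u_-=\frac{\vartheta m\sqrt{1+q^2}}{1-\vartheta}\to\sqrt{\gamma(1+\gamma)} .
\]

In \eqref{F} we have $qa_1=(h-1/u_-)\,q^2/(1+q^2)$. So $F$ tends to the polynomial
\[
F_\infty(h)=E(h)(\gamma h^2-1)-(h-1/u_-),
\]
formed with the limiting values of $u$ and $u_-$. These values satisfy $1/u>\gamma^{-1/2}>1/u_-$. On $[1/u,\infty)$, the factors $E(h)$ and $\gamma h^2-1$ are nonnegative, increasing and convex. Hence $F_\infty$ is convex there. It is negative at $1/u$ and tends to $\infty$, so it has a simple zero $h_\infty>1/u$.

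This zero persists for large $q$. At it $h$, $a_1$ and $E$ are positive, so \eqref{nonres} holds. Finally $\chi'=(\gamma h^2-1)/q\to0$, and Lemma \ref{exit} applies.
\end{proof}

We now join infinitely many rounds for one fixed $\delta>0$.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $1<R<\omega_1/(\omega_1-1)$. For every sufficiently small $\delta>0$ the following is true for $f(x)=\frac12x^TAx$ with $A=\operatorname{diag}(\delta^5,1,\delta^{-1})$. There are $x_0\in\R^3$ and $C>0$ such that the method \eqref{rho}--\eqref{iter}, with an exact steepest descent step as its first step, is defined for all $k$ and satisfies
\[
f(x_k)\ge CR^{2k}\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Note that $\omega_1/(\omega_1-1)=1+\gamma$. The proof has four steps.

(i) \emph{Two intervals that cover.} Fix $q^-$ such that Lemma \ref{start} holds for $q\ge q^-$. By the bound on $\chi_N^*$ in Lemma \ref{rise}, we can fix a large $N$ with
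\[
\frac{4\chi_N^*}K\le\bar\varphi,\qquad \chi_N^*<\Psi_0(q^-),\qquad \frac{c_0K}{4\chi_N^*}\ge3R^{N+7}.
\]
Let $\chi^-$ be the largest number below $\chi_N^*$ at which $\varphi_N=4\chi_N^*/K$. Choose $\chi^+\in(\chi^-,\chi_N^*)$ with $\varphi_N(\chi^+)<\chi^-/(2K)$. Both exist by Lemma \ref{rise}(b). Lemma \ref{round} applies on $I=[\chi^-,\chi^+]$, with limiting gain at least $3R^{N+7}$. Choose $q^+>q^-$ with $\Psi_0(q^+)<\chi^-$, and put $I_0=[q^-,q^+]$. By \eqref{Psi},
\begin{equation}\label{cover}
\Psi(\chi^-)>\chi^+,\qquad \Psi(\chi^+)<\chi^-,\qquad \Psi_0(q^-)>\chi^+,\qquad \Psi_0(q^+)<\chi^- .
\end{equation}

By compactness, there is $\varepsilon_1>0$ such that the reduced maps of the round in Lemma \ref{round} can be applied to every input within $\varepsilon_1$ of $\Gamma(\chi)$, $\chi\in I$. We take $\varepsilon_1$ so small that the stages remain regular, the limiting gain is at least $2R^{N+7}$, and the first two inequalities in \eqref{cover} persist for these inputs. By the last assertion of Lemma \ref{exit}, the reduced output for any such input lies \emph{exactly} on $\Gamma$. This is why errors will not accumulate from round to round.

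(ii) \emph{The shooting equations.} Let round $0$ be that of Lemma \ref{start}, and let rounds $1,2,\dots$ be that of Lemma \ref{round}. Number all their stages consecutively by $i$. The unknowns are
\[
\pi_0\in I_0,\qquad \pi_j\in I\quad(j\ge1),\qquad r_i\in[-\varepsilon,\varepsilon].
\]
Given these, define $(\zeta_i,\eta_i)$ recursively, starting from $\zeta=\pi_0$. For a stage $i$ in round $j$, put
\[
\eta_i=\eta^*(\zeta_i)+r_i,\qquad \zeta_{i+1}=G_\delta(\zeta_i,\eta_i).
\]
Here $G_\delta$ belongs to that stage, and $\eta^*$ is the zero near that of the reduced orbit with parameter $\pi_j$. There is one exception. If $i$ is the last stage of round $j$, read $\chi_j'=|\sigma_1/\sigma_2|$ from $\zeta_i$ and put
\[
\zeta_{i+1}=G_\delta(\zeta_i,\eta_i)-\Gamma(\chi_j')+\Gamma(\pi_{j+1}).
\]

Suppose that $j=0$, or that round $j$ starts within $\varepsilon_1$ of $\Gamma(\pi_j)$. As $\varepsilon,\delta\to0$, the data of this round converge uniformly to those of the reduced orbit with the same input. In particular, $G_\delta(\zeta_i,\eta_i)-\Gamma(\chi_j')\to0$ at its last stage. We can therefore fix $\varepsilon>0$ such that, for all small $\delta$, the following hold by induction on $j$.
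\begin{itemize}
\item Round $j+1$ starts within $\varepsilon_1$ of $\Gamma(\pi_{j+1})$.
\item For $j\ge1$, the gain of round $j$ is at least $R^{N+7}$.
\item $\chi_j'>\chi^+$ when $\pi_j$ is the left end of its interval, and $\chi_j'<\chi^-$ when $\pi_j$ is the right end.
\end{itemize}
Only two kinds of round occur, so the required bound on $\delta$ does not depend on $j$. The $(\zeta_i,\eta_i)$ are uniformly bounded, and each is a continuous function of finitely many unknowns. Consider the equations
\begin{equation}\label{shoot}
\chi_j'-\pi_{j+1}=0\quad\text{for every round},\qquad
H_\delta(\zeta_i,\eta_i)-\delta^d\eta_{i+1}=0\quad\text{for every stage}.
\end{equation}

(iii) \emph{Existence of a solution.} The first expression in \eqref{shoot} is positive when $\pi_j$ is at the left end of its interval and negative when it is at the right end, whatever the other unknowns are. The second expression converges uniformly to $H_0(\zeta_i,\eta^*(\zeta_i)+r_i)$. For each stage, $\partial H_0/\partial\eta$ is nonzero along the reduced orbits, and so it has one sign over the whole interval of parameters. If $\varepsilon_1$ and $\varepsilon$ were chosen small enough, it is bounded away from zero on the neighbourhood that we use. Hence, for small $\delta$, the second expression has one sign when $r_i=\varepsilon$ and the opposite sign when $r_i=-\varepsilon$.

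Keep only rounds $0,\dots,J$. In the last two equations, replace $\pi_{J+1}$ by $\chi^-$ and $\eta_{i+1}$ by $0$. We obtain a continuous map on a finite-dimensional box, each coordinate of which has opposite signs on the corresponding pair of opposite faces. By the Poincar\'e--Miranda theorem \cite{Mir}, such a map has a zero. Let $J\to\infty$ and take a diagonal subsequence. Its limit solves all the equations \eqref{shoot}.

(iv) \emph{Growth.} For this solution, the relations \eqref{stage} hold between all consecutive stages. So the states are those of a single orbit of the method, up to the divisors and reflections. The orbit begins as in Lemma \ref{start}, with an exact steepest descent step. Within each round, $|e|$ is bounded below by a fixed multiple of the product of the earlier gains. Every round after the first has $N+7$ iterations and gain at least $R^{N+7}$. Therefore $f(x_k)=\frac12|e|^2\ge CR^{2k}$ for some $C>0$.
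\end{proof}

\begin{corollary}
Under Assumption \ref{ass}, the method \eqref{rho}--\eqref{iter} with an exact first step converges on every strictly convex quadratic on $\R^n$, from every starting point, if and only if $n\le2$. For BBCG3, $n\ge3$ and any $1<R<3$, there are such a quadratic and a starting point for which $\|x_k\|/R^k$ and $\|g_k\|/R^k$ stay bounded away from zero.
\end{corollary}

\begin{proof}
Combine Theorems \ref{two} and \ref{main}. For $n>3$, append coordinates in which $x_0$ vanishes.
\end{proof}

\begin{rem}
Every nonzero multiple of $x_0$ also gives a divergent orbit. So divergence occurs from every neighbourhood of the minimizer, and the local convergence theorem of \cite{DL} for the BB gradient method has no counterpart for these methods when $n\ge3$.
\end{rem}

An estimate of the form \eqref{rho} does not change when $(s_{k-1},y_{k-1})$ changes sign. It therefore cannot tell whether the last step went past the minimizer on its line. The following elementary result shows that this one piece of information is enough to restore convergence.

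\begin{proposition}\label{safe}
Let $\Omega=\omega>1$ be constant, and let the first step be exact. Modify \eqref{iter} by putting $t_k=0$ whenever $g_k^Ts_{k-1}>0$, which corresponds to $\rho_k=\infty$. Then the method terminates or converges R-linearly on every strictly convex quadratic.
\end{proposition}

\begin{proof}
Let the eigenvalues of $A$ lie in $[\mu,L]$. Consider an unmodified step, and put $M=-g_k^Ts_k$. The minimum of \eqref{model} is $-M/2$. Comparison with $v=0$ gives
\[
M\ge\frac{\|g_k\|^4}{\rho_k}\ge\frac{2\mu}{\omega L}f(x_k).
\]
Let $s^+=e^+-e$. By \eqref{step},
\[
M=c^2|s|^2+t\,z\cdot w\ge c^2|s|^2+(\omega-1)\mu t^2\|g_k\|^2,\qquad
|s^+|^2\le c^2|s|^2+Lt^2\|g_k\|^2 .
\]
Hence $|s^+|^2\le C_1M$, where $C_1=\max\{1,\gamma L/\mu\}$.

Note that $g_{k+1}^Ts_k=|s^+|^2-M$. If this number is not positive, then $f$ decreases by at least $M/2$. Otherwise the next step goes to the minimizer on the same line, whose value is below $f(x_k)$ by $M^2/(2|s^+|^2)\ge M/(2C_1)$. In both cases the following step is unmodified. So $f$ decreases by a fixed fraction between consecutive unmodified steps, which are at most two iterations apart. Since $M\le|e||s^+|$, we also have $|s^+|\le C_1|e|$, which controls the intermediate iterate.
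\end{proof}

\section{Conclusion and Discussion}

We have shown that Raydan's theorem does not extend from the BB gradient method to BBCG3. Within the class of Assumption \ref{ass}, this failure cannot be removed by enlarging the multiplier, by adapting it continuously to the angles between the stored vectors, or by taking $\rho_k$ from a memoryless BFGS matrix. The initialization that gives termination in two variables allows geometric divergence in three. In the proof, the estimate enters only through the two numbers $\omega_0$ and $\omega_1$. Assumption \ref{ass}(iii) is used only when $\gamma T^2=1$ or $\gamma T^6=1$.

The theorem concerns the worst case, and it does not contradict the good performance reported for BBCG3. We have not estimated how small $\delta$ must be, and we do not claim that the divergent starting points have positive measure. The theorem says nothing against methods that use a line search, and it does not cover the projected direction of \cite{LNLS}. What it shows is that some safeguard is necessary for a convergence guarantee on all strictly convex quadratics. For a constant multiplier, Proposition \ref{safe} gives one that needs no function values.

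Two questions remain open. What is the smallest condition number at which BBCG3 can diverge? For a fixed strictly convex quadratic, does it converge from almost every starting point?

\begin{thebibliography}{99}

\bibitem{BB} J. Barzilai, J. M. Borwein: Two-point step size gradient methods. IMA J. Numer. Anal. 8, 141--148 (1988).

\bibitem{DK} Y. H. Dai, C. X. Kou: A Barzilai--Borwein conjugate gradient method. Sci. China Math. 59, 1511--1524 (2016).

\bibitem{DL} Y. H. Dai, L. Z. Liao: R-linear convergence of the Barzilai and Borwein gradient method. IMA J. Numer. Anal. 22, 1--10 (2002).

\bibitem{Diao} R. Diao: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026).

\bibitem{GTD} B. Goujaud, A. Taylor, A. Dieuleveut: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023).

\bibitem{Lap} M. Lapucci, G. Liuzzi, S. Lucidi, D. Pucci, M. Sciandrone: A globally convergent gradient method with momentum. arXiv:2403.17613 (2024).

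\bibitem{LL} H. W. Liu, Z. X. Liu: An efficient Barzilai--Borwein conjugate gradient method for unconstrained optimization. J. Optim. Theory Appl. 180, 879--906 (2019).

\bibitem{LNLS} Z. Liu, Y. Ni, H. Liu, W. Sun: A new subspace minimization conjugate gradient method for unconstrained minimization. arXiv:2303.13345 (2023).

\bibitem{Mir} C. Miranda: Un'osservazione su un teorema di Brouwer. Boll. Un. Mat. Ital. (2) 3, 5--7 (1940).

\bibitem{Pow} M. J. D. Powell: Nonconvex minimization calculations and the conjugate gradient method. In: Numerical Analysis, Lecture Notes in Mathematics 1066, 122--141. Springer (1984).

\bibitem{Ray} M. Raydan: On the Barzilai and Borwein choice of steplength for the gradient method. IMA J. Numer. Anal. 13, 321--326 (1993).

\bibitem{YY} S. Yang, Y. X. Yuan: The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\R^d$ and Hilbert spaces. arXiv:2608.07839 (2026).

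\bibitem{YS} Y. X. Yuan, J. Stoer: A subspace study on conjugate gradient algorithms. Z. Angew. Math. Mech. 75, 69--77 (1995).

\bibitem{ZG} P. Zgliczy\'nski, M. Gidea: Covering relations for multidimensional dynamical systems. J. Differential Equations 202, 32--58 (2004).

\end{thebibliography}

\end{document}
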